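# A Sharp Threshold for the Preprocessing Cost of Two-party Sums with Statistical Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties can release the inner-product of their $N$-record databases with differential privacy (DP) and constant error by emulating a trusted dataholder. The protocol of Meisingseth, Rechberger and Schmid does so with one secure multiplication per record. We ask how much of this work is needed when privacy is statistical and preprocessing is ideal.

Let $p=1/(1+e^\varepsilon)$ and let $h$ be the binary entropy. For binary records, fixed $\varepsilon$ and vanishing $\delta$, we prove a sharp threshold at $h(p)N$ oblivious transfers of strings, all with the same receiver. At any lower rate, the worst-case probability of achieving error $o(\sqrt N)$ tends to zero. At any higher rate, constant error is possible against passive adversaries. The lower bound extends to arbitrary correlated randomness under a natural cost measure. We find the corresponding threshold for every sum of a fixed finite per-record function and, for binary inner-products, the exact leading term of the optimal mean squared error below the threshold.

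Finally, we give an actively secure SIM\*-CDP protocol over a binary arithmetic black box. For $1\le\varepsilon\le\frac12\ln N-\omega(1)$ and $\delta=1/N$, it achieves constant error with $O(\varepsilon e^{-\varepsilon}N)$ multiplications, which is optimal up to a constant factor.

**Keywords:** Differential privacy, Two-party computation, Oblivious transfer, Lower bounds

## 1 Introduction

In the central model of DP, an inner-product can be released with error $O(1/\varepsilon)$. Two parties who can only exchange messages incur error $\Omega(\sqrt N)$ under statistical DP (SDP) with constant $\varepsilon$ and small $\delta$ [10, 15]. Meisingseth, Rechberger and Schmid [16], whose paper we call *MRS*, close this gap by *generic emulation of the dataholder (GED)*. They evaluate the central mechanism in an arithmetic black box (ABB), and the result satisfies their notion SIM\*-CDP against active adversaries. Once the ABB is given, their security argument is statistical. The query consumes $N$ multiplications, each of which requires preprocessing.

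GED hides more than DP requires. SIM\*-CDP allows the ideal functionality to leak anything that is itself private, and such leakage is known to make some protocols cheaper [8, 13]. It is therefore not clear that the cost has to be linear in $N$, particularly if one accepts an error like $N^{0.49}$. We show that for fixed $\varepsilon$ it has to be, and we determine the constant.

**The threshold.** Suppose that one party publishes its binary database under randomised response. What remains secret is the pattern of flips, which has entropy $h(p)N$. This pattern can be compressed and fed to a secure computation through roughly that many oblivious transfers (OTs). We prove that no protocol with error $o(\sqrt N)$ has a lower rate, whatever its rounds and communication. Table 1 shows that leakage saves almost nothing for small $\varepsilon$ and a great deal for large $\varepsilon$.

| $\varepsilon$ | 0.1 | 1 | 2 | 4 | 8 |
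|---|---|---|---|---|---|
| OTs per record | 0.998 | 0.840 | 0.527 | 0.130 | 0.0044 |

*Table 1: The threshold $h(p)$ for binary inner-products.*

**Active security.** The protocols that reach the threshold use long OT strings and assume passive corruptions. We therefore also show how to obtain the saving, up to a constant factor, with binary multiplications and active security.

All our lower bounds concern statistical privacy relative to ideal preprocessing. This restriction is needed, since a few OTs can be extended to many under computational assumptions [4].

**Contributions:**

- For every sum of a fixed finite per-record function and every fixed $\varepsilon$, we find the preprocessing rate that separates constant error from error $\Omega(\sqrt N)$ under passive SDP. The lower bound holds for any constant success probability and a sufficiently small constant $\delta$ (Section 3).
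- For binary inner-products, fixed $\varepsilon$ and vanishing $\delta$, we determine the whole asymptotic trade-off between preprocessing and mean squared error (MSE), for both uniform and worst-case inputs (Section 4).
- We give an actively secure protocol in the model of MRS whose number of binary multiplications has the optimal order for $1\le\varepsilon\le\frac12\ln N-\omega(1)$ and $\delta=1/N$ (Section 5).

**Related works.** Without preprocessing, McGregor et al. [15] prove error $\Omega(\sqrt N/\log N)$ for $\delta=o(1/N)$. We start from their observation that the inputs remain independent and unpredictable given the transcript. Haitner et al. [10] remove the logarithm for $\delta\le1/N^2$ and show that better accuracy implies key agreement. Error $O(N^{1/6})$ even implies OT [11], and quantum communication gives constant error in a restricted adversarial model [1]. These works identify resources that are necessary or sufficient. We know of no earlier bound on *how many* OTs the task requires.

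Such bounds exist for secure function evaluation [4, 5, 21]. The closest is by Winkler and Wullschleger [21], who show that a party's input must be essentially determined by the transcript and its part of the preprocessing. We follow this outline. Their proof, however, needs an almost exactly correct output and an almost perfectly simulatable view. Here the output may be off by nearly $\sqrt N$, and the view may reveal a constant amount of information about every record.

Our protocols build on successive refinement [6], rejection sampling [12] and two-dimensional cuckoo hashing [18].

## 2 Preliminaries and Notation

We write $[N]=\{1,\dots,N\}$, and $\log$ is binary. Random variables are discrete. Throughout, $\varepsilon>0$, $p=1/(1+e^\varepsilon)$ and $v=4p(1-p)$.

### 2.1 Two-party Differential Privacy

Party $P_1$ holds $x\in\mathcal X^N$ and $P_2$ holds $y\in\mathcal Y^N$. A *setup* gives them correlated values $R_1$ and $R_2$, independent of the inputs. They then use private coins to exchange a finite transcript $\tau$. The view $V_j$ consists of $P_j$'s input and coins, $R_j$ and $\tau$.

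The protocol is *$(\varepsilon,\delta)$-SDP* if changing one record of either party changes the probability of any event in the other party's view from $a$ to at most $e^\varepsilon a+\delta$. This is privacy against passive adversaries. Our lower bounds need only $P_2$ to output an estimate, whereas in our protocols both parties do.

A protocol is *$(\varepsilon,\delta)$-SIM\*-CDP* [16] if it UC-realises a functionality for which the view of every ideal-world adversary is $(\varepsilon,\delta)$-SDP. If the realisation is statistical with error $\sigma$, the real views are $(\varepsilon,\delta+(1+e^\varepsilon)\sigma)$-SDP.

### 2.2 The Cost of Preprocessing

**Definition 2.1 (Cost).** A protocol has cost at most $m$ if, for each value of $R_1$, at most $2^m$ values of $R_2$ are possible.

An OT can be precomputed [3] by giving the sender random strings $(s_0,s_1)$ and the receiver $(c,s_c)$ for a random bit $c$. An OT with receiver $P_2$ thus costs 1, *however long the strings are*. A bit OT costs 1 in either direction, and shared randomness is free.

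The functionality $\mathcal F_{ABB}$ of MRS stores values in $\mathbb Z_2$ and $\mathbb Z_q$. It offers input, output, affine operations, multiplication, and conversion of a bit to $\mathbb Z_q$. Proofs of all statements are in Appendix A.

**Lemma 2.2.** *Suppose that an $(\varepsilon,\delta)$-SDP protocol in the $\mathcal F_{ABB}$-hybrid world uses at most $m_2$ binary multiplications, $m_q$ multiplications in $\mathbb Z_q$ and $m_c$ conversions. Then there is an $(\varepsilon,\delta)$-SDP protocol with the same outputs and cost at most $2m_2+2m_q\log q+m_c$.*

## 3 A Sharp Threshold for Sums

Fix finite alphabets and a function $f:\mathcal X\times\mathcal Y\to\mathbb Z$. The query is $F(x,y)=\sum_i f(x_i,y_i)$.

Call $b,b'\in\mathcal Y$ equivalent if $f(\cdot,b)-f(\cdot,b')$ is constant, since $P_2$ can account for such a difference locally. Let $k$ be the number of classes. If $k=1$, the query is a sum of two local quantities and needs no setup, so we assume $k\ge2$.

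**Definition 3.1 (Residual entropy).** For $1\le d<k$, let $Q_d$ be the distribution on $\mathbb Z_k$ that gives weight $e^\varepsilon$ to each of $0,\dots,d-1$ and weight 1 to every other letter, after normalisation. Set
$$H_k(\varepsilon)=\min_d H(Q_d).$$

These two-valued distributions are familiar from extremal local mechanisms [14]. We have $H_2(\varepsilon)=h(p)$ and $H_k(\varepsilon)\ge\log k-\varepsilon\log e$.

**Theorem 3.2.** *For all $f$ and $\varepsilon,\eta,\alpha>0$ there is $c>0$ such that the following holds for $N\ge1/c$. Every $(\varepsilon,c)$-SDP protocol of cost at most $(H_k(\varepsilon)-\eta)N$ has an input on which*
$$\mathbb P\big(|\mathrm{out}-F(x,y)|\le c\sqrt N\big)\le\alpha .$$

**Theorem 3.3.** *Fix $f$, $\varepsilon$ and $\mu>H_k(\varepsilon)$. For large $N$ there is an $(\varepsilon,0)$-SDP protocol with MSE $O(1)$ on every input. It uses at most $\mu N$ OTs of polynomial-length strings, all with receiver $P_2$.*

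The threshold thus depends on $f$ only through $k$. For the inner-product with entries in $\{a,\dots,b\}$ studied in MRS, $k=b-a+1$.

For $\pm1$ entries, GED can convert the $N$ bits that indicate $x_i\neq y_i$ and add them up. Apart from noise sampling this costs $N$. Since $h(p)\ge v\ge1-\varepsilon^2/4$, no protocol with error $o(\sqrt N)$ and vanishing $\delta$ saves more than a fraction $\varepsilon^2/4+o(1)$ of that cost.

## 4 The Exact Trade-off for Binary Inner-products

From now on $x,y\in\{\pm1\}^N$ and the query is $\langle x,y\rangle$. Let $\Phi$ map the entropy of a $\pm1$ variable to its variance:
$$\Phi(h(r))=4r(1-r)\quad(0\le r\le\tfrac12),\qquad \Phi(t)=0\quad(t<0).$$

**Theorem 4.1.** *For all $N,\varepsilon,\delta,m$, an $(\varepsilon,\delta)$-SDP protocol of cost at most $m$ has, on uniform inputs, MSE at least*
$$Nv\,\Big(\Phi\big((1-\delta)h(p)-m/N\big)-\delta\Big).$$
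*In particular, if $m\le Nh(p)/2$ and $\delta\le p/18$, the MSE is at least $p^2N/9$.*

This bound is asymptotically exact, and it also determines the worst-case error.

**Theorem 4.2.** *Fix $\varepsilon>0$ and $\mu\ge0$, let $\delta_N\to0$, and put*
$$D=v\,\Phi(h(p)-\mu).$$
*The optimal MSE of $(\varepsilon,\delta_N)$-SDP protocols of cost at most $\mu N$ is*
$$(D+o(1))N\ \text{ on uniform inputs},\qquad\Big(\frac D{1-D}+o(1)\Big)N\ \text{ in the worst case}.$$
*Both are attained with $\delta=0$, using only OTs of polynomial-length strings with receiver $P_2$.*

The first factor of $D$ is the variance that privacy forces on a record of $P_1$. The second is the variance left in a record of $P_2$ after randomised response and $\mu$ further bits of secret description.

The protocols of Theorems 3.3 and 4.2 assume exact noise sampling. The next protocol runs in strict polynomial time.

## 5 An Actively Secure Protocol with Few Multiplications

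Let $1\le\varepsilon\le\ln N$, and let $p_1$ be the least power of two that is at least $1/(1+e^{\varepsilon-1/2})$. Then $p_1\le\min(4p,1/2)$. The parties publish vectors $\tilde x,\tilde y$ in which each sign is flipped independently with probability $p_1$.

If $\hat x,\hat y$ are obtained from $\tilde x,\tilde y$ by flipping the sets $A,B\subseteq[N]$, then
$$\langle\hat x,\hat y\rangle=\langle\hat x,\tilde y\rangle+\langle\tilde x,\hat y\rangle-\langle\tilde x,\tilde y\rangle+4\sum_{i\in A\cap B}\tilde x_i\tilde y_i. \tag{1}$$
Only the last term needs joint computation, and the sets of flips are sparse. We intersect them by hashing. A hashing failure would depend on the data, so we discard a few flips by a rule of low sensitivity.

### 5.1 Placing the Flips

Let $M$ be the least power of two that is at least $\max(1,90p_1N)$. Take four tables of $M$ cells, with independent uniform hash functions $g_{st}:[N]\to[M]$ for $s,t\in\{0,1\}$. Each record has one cell per table, and we view its four cells as a $2\times2$ square.

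In the spirit of [18], $P_1$ writes a record into a horizontal pair of its square and $P_2$ into a vertical pair. Such pairs share exactly one cell. Any three cells of the square contain a pair of each kind, so it suffices to reserve three cells per record. A similar use of majorities appears in [20].

**Definition 5.1 (Placement).** Given $E\subseteq[N]$, give each $i\in E$ three tokens and scan all tokens in lexicographic order. Keep a token if it and the previously kept tokens can be assigned to distinct cells, each within the square of its record. Let $\mathsf{Place}(E)$ be the set of records whose three tokens are all kept.

If $w,\tilde w\in\{\pm1\}^N$ differ exactly on $E$, let $\mathsf{Fix}(w,\tilde w)$ be $\tilde w$ with the signs in $\mathsf{Place}(E)$ flipped back.

**Lemma 5.2.** *(a) For all hash functions, adding one record to $E$ changes $\mathsf{Place}(E)$ in at most four records.*

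*(b) If $E$ contains each record independently with probability $p_1$, independently of the hash functions, then $\mathbb E\,|E\setminus\mathsf{Place}(E)|^2\le234/M$.*

### 5.2 The Protocol

> **Functionality $\mathcal F_{IP}$**
>
> 1. Sample the hash functions and send them to the adversary $\mathcal S$.
> 2. On input $w$ from an honest party, sample $\tilde w$, send it to $\mathcal S$, and store $\hat w=\mathsf{Fix}(w,\tilde w)$.
> 3. For a corrupted party, accept any $\hat w\in\{\pm1\}^N$ from $\mathcal S$.
> 4. Sample an integer $\Gamma$ with $\mathbb P(\Gamma=z)\propto e^{-|z|/16}$. Send $\langle\hat x,\hat y\rangle+\Gamma$ to $\mathcal S$, and deliver it to the honest parties unless $\mathcal S$ aborts.

*Figure 1: The ideal functionality for inner-products with leakage.*

> **Protocol $\pi_{IP}$**
>
> **Initialisation:**
> 1. Sample the hash functions by opening XORs of coins input to $\mathcal F_{ABB}$. Exchange $\tilde x$ and $\tilde y$.
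>
> **Input:**
>
> 2. The parties apply $\mathsf{Place}$ to their flips, obtaining $A$ and $B$. Each inputs its set, its filled tables and its local term of (1), all as bits. A used cell holds the record's rank among all records hashed to that cell. The two parties mark empty cells with different dummy labels. $P_1$ attaches the sign $\tilde x_i\tilde y_i$ to each used cell.
> 3. Each party proves that its tables contain exactly one pair of the prescribed kind per record of its set and nothing else, and that its signs and local term are correct. A failed proof causes an abort.
>
> **Finishing:**
>
> 4. In $\mathcal F_{ABB}$, compare the two labels in every cell, sum the signs of the matches and evaluate (1). Add noise generated from XORs of both parties' coins, and open the result.

*Figure 2: The protocol in the $\mathcal F_{ABB}$-hybrid world. Appendix A.7 specifies the proofs and the noise circuit.*

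**Theorem 5.3.** *Let $1\le\varepsilon\le\ln N$ and let $\kappa$ be the security parameter. In the $\mathcal F_{ABB}$-hybrid world, $\pi_{IP}$ UC-realises $\mathcal F_{IP}$ against static active corruptions with statistical error $O(2^{-\kappa})$, and it is $(\varepsilon,0)$-SIM\*-CDP. Honest executions have MSE bounded by an absolute constant. The protocol uses*
$$O\big(Nh(p)+\kappa^2+\log N\big)$$
*binary multiplications, and no other multiplications or conversions.*

**Corollary 5.4.** *Let $1\le\varepsilon\le\frac12\ln N-\omega(1)$. Over a binary ABB, achieving $(\varepsilon,1/N)$-SDP and worst-case MSE at most a sufficiently large constant takes $\Theta(\varepsilon e^{-\varepsilon}N)$ multiplications, for both passive and active corruptions.*

Theorem 5.3 counts multiplications only. Inputs and openings are polynomially many, and the constants are large, so we make no claim about running time in practice.

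## 6 Conclusion and Outlooks

For statistically private two-party sums, the preprocessing needed to beat error $\sqrt N$ is the entropy that privacy forces a database to retain. For binary inner-products, GED is thus nearly optimal at small $\varepsilon$, and its multiplications can be reduced by a factor $\Theta(e^\varepsilon/\varepsilon)$ in the range of Corollary 5.4. We leave open the exact constant for bit OTs and for active security. We also leave open the cost when long string OTs are charged one unit in both directions.

## A Proofs

### A.1 Proof of Lemma 2.2 and Basic Facts

**Proof of Lemma 2.2.** Implement the ABB by additive sharing, with one Beaver triple [2] per multiplication and one random bit shared in both domains [19] per conversion. This has perfect passive security, so each view is a post-processing of the corresponding hybrid-world view.

Given $P_1$'s share of a triple $(a,b,ab)$, $P_2$'s share is determined by $(a,b)$. Given $P_1$'s shares of a bit, $P_2$'s shares are determined by that bit. Multiplying the numbers of possibilities gives the bound. □

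In the lower bounds, $X$ and $Y$ have independent uniform records, and we put $Z=(\tau,R_2)$. We use two facts.

**(F1)** *$X$ and $V_2$ are independent given $Z$.* Given $R_2$, the input, coins and setup value of $P_1$ are independent of the input and coins of $P_2$. Fixing $\tau$ conditions on a product event.

**(F2)** *$(V_1,Y_{-i})$ is $(\varepsilon,\delta)$-SDP as a function of $Y_i$, and so is $(Z,X_{-i})$ as a function of $X_i$.* This follows by averaging over the other records, because $Z$ is part of $V_2$.

**Lemma A.1.** *Let $U$ be uniform on $n$ letters and let $V$ be an $(\varepsilon,\delta)$-SDP function of $U$.*

*(a) Let $\gamma>0$. Except with probability $n^2\delta/(1-e^{-\gamma})$, the posterior probabilities of $U$ given $V$ are within a factor $e^{\varepsilon+\gamma}$ of each other. Such a posterior has entropy at least $H_n(\varepsilon+\gamma)$.*

*(b) If $U\in\{\pm1\}$, then $H(U\mid V)\ge(1-\delta)h(p)$. Moreover, every function $w(V)\in[0,1]$ satisfies*
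$$\mathbb E[w(V)\operatorname{Var}(U\mid V)]\ge v\,(\mathbb E\,w(V)-\delta).$$

**Proof.** Let $P_a$ be the law of $V$ given $U=a$.

(a) For $S_{ab}=\{P_a>e^{\varepsilon+\gamma}P_b\}$, privacy gives $P_a(S_{ab})\le e^{-\gamma}P_a(S_{ab})+\delta$. An exceptional value of $V$ lies in some $S_{ab}$ where $a$ is its likeliest letter, and its probability is at most its $P_a$-probability. Summing over $a,b$ gives the first claim.

Any other posterior is proportional to a point of $[1,e^{\varepsilon+\gamma}]^n$. It is therefore a mixture of normalised vertices of that cube, and entropy is concave.

(b) Put $P'_\pm=\min(P_\pm,e^\varepsilon P_\mp)$. Each of these loses mass at most $\delta$, and they are pointwise within a factor $e^\varepsilon$ of each other. The quantities to bound are
$$\sum\frac{P_++P_-}2\,h\Big(\frac{P_+}{P_++P_-}\Big)\qquad\text{and}\qquad\sum w\,\frac{2P_+P_-}{P_++P_-}.$$
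The summands are non-decreasing in $P_+$ and $P_-$. They are thus at least $h(p)(P'_++P'_-)/2$ and $wv(P'_++P'_-)/2$ respectively. Summing gives both claims. □

### A.2 Proof of Theorem 3.2

**Proof overview.** Privacy of $X$ implies that, given $Z$, the query can be estimated only for databases $y$ that lie near a subspace of small dimension. There are few such $y$. Party $P_1$ can list them for every possible $R_2$, and privacy of $Y$ makes it unlikely that $Y$ is on so short a list.

**Proof.** Suppose the theorem fails. Then there is a sequence of protocols with $N\to\infty$, $\delta\to0$ and the stated cost that achieve error $\Delta=o(\sqrt N)$ with probability above $\alpha$ on every input. By enlarging $\Delta$, assume $\Delta\to\infty$.

Restrict $\mathcal Y$ to one letter per class and take uniform inputs. Let $H=H_k(\varepsilon)$, $n=|\mathcal X|$ and $L=\max|f|$, and fix $a_0\in\mathcal X$. Define
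$$A_z=\big\{y:\ \exists t\ \ \mathbb P(|F(X,y)-t|\le\Delta\mid Z=z)\ge\alpha/2\big\}.$$
By (F1), the success probability is at most $\alpha/2+\mathbb P(Y\in A_Z)$. It suffices to show that $\mathbb P(Y\in A_Z)\to0$.

*Step 1: a discrete score function.* Let $\pi_i(a)=\mathbb P(X_i=a\mid Z,X_{-i})$ and $c_0=e^{-\varepsilon-1}/n$. Let $G_i$ indicate that $\min_a\pi_i(a)\ge c_0$, and put $b_i(z)=\mathbb P(G_i=0\mid Z=z)$.

By (F2) and Lemma A.1(a), $\mathbb E\,b_i(Z)=O(\delta)$. Call $z$ *regular* if $\sum_ib_i(z)\le\sqrt\delta N$. By Markov's inequality, $Z$ is regular with probability $1-o(1)$.

In Steps 1–3 we condition on a regular $z$, and all estimates are uniform in $z$. In analogy with the proof of the Cramér–Rao bound, define a vector $s$ indexed by $[N]\times\mathcal X$. Set $s_{i,a}=0$ if $G_i=0$, and otherwise
$$s_{i,a}=\frac{\mathbf 1[X_i=a]}{\pi_i(a)}-\frac{\mathbf 1[X_i=a_0]}{\pi_i(a_0)}.$$
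Then $\mathbb E\|s\|^2\le CN$ with $C=2n/c_0$. Write $X^{i\to a}$ for $X$ with record $i$ replaced by $a$. Conditioning on $X_{-i}$ shows that, for every function $\varphi$,
$$\mathbb E[s_{i,a}\varphi(X)]=\mathbb E\big[G_i\big(\varphi(X^{i\to a})-\varphi(X^{i\to a_0})\big)\big]. \tag{2}$$
For a constant $\theta>0$ chosen below, let $W$ be spanned by the eigenvectors of $\mathbb E[ss^{\mathsf T}]$ with eigenvalue above $C/\theta$. The trace bound gives $\dim W\le\theta N$.

*Step 2: $A_z$ lies near $W$.* Put $\Psi(y)_{i,a}=f(a,y_i)-f(a_0,y_i)$. Take $y\in A_z$ with witness $t$, and set
$$S=\frac{F(X,y)-t}\Delta,\qquad u=\Delta\,\mathbb E[s\arctan S],\qquad\beta=\mathbb E\frac1{1+S^2}\ge\frac\alpha4.$$
For a unit vector $w\perp W$, Cauchy–Schwarz gives $|\langle u,w\rangle|\le\frac\pi2\Delta\sqrt{C/\theta}$. Hence $\operatorname{dist}(u,W)=o(\sqrt N)$.

Replacing one record moves $S$ by at most $2L/\Delta$, and the first two derivatives of $\arctan$ are bounded by 1. So (2) and Taylor's theorem give
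$$|u_{i,a}-\beta\Psi(y)_{i,a}|\le2Lb_i(z)+4L^2/\Delta.$$
As $z$ is regular and $\Delta\to\infty$, we get $\|u-\beta\Psi(y)\|=o(\sqrt N)$. Therefore $\operatorname{dist}(\Psi(y),W)=o(\sqrt N)$.

*Step 3: $A_z$ is small.* Choose $0<\rho\le1/8$ and then $\theta$ so that
$$h(16\rho^2)+16\rho^2\log k\le\eta/4,\qquad\theta\log(1+4L\sqrt n/\rho)\le\eta/4.$$
The projections of the vectors $\Psi(y)$ to $W$ have norm at most $2L\sqrt{nN}$. By the usual volume bound, they are covered by $2^{\eta N/4}$ balls of radius $\rho\sqrt N$.

For large $N$, if $y,y'\in A_z$ project to the same ball, then $\|\Psi(y)-\Psi(y')\|^2\le16\rho^2N$. Each differing record contributes at least 1 to this quantity, since its two letters are inequivalent and $f$ is integer-valued. Each ball thus accounts for at most a Hamming ball of radius $16\rho^2N$, which has at most $2^{\eta N/4}$ elements. Hence $|A_z|\le2^{\eta N/2}$.

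*Step 4: $Y$ avoids short lists.* Write $-\log\mathbb P(Y\mid V_1)=\sum_i\ell_i$, where $\ell_i=-\log\mathbb P(Y_i\mid V_1,Y_{<i})$. Given $(V_1,Y_{<i})$, the mean $e_i$ of $\ell_i$ is the entropy of the posterior, and its second moment is at most $2k$. The differences $\ell_i-e_i$ are orthogonal, so their sum is $o(N)$ in probability.

Choose $\gamma>0$ with $H_k(\varepsilon+\gamma)\ge H-\eta/8$. By (F2) and Lemma A.1(a), the expected number of $i$ with $e_i<H-\eta/8$ is $O(\delta N)$. Thus, with probability $1-o(1)$,
$$\mathbb P(Y\mid V_1)\le2^{-(H-\eta/4)N}.$$

Let $A^*$ be the union of the sets $A_{(\tau,r)}$, over all $r$ that are possible given $V_1$ and for which $(\tau,r)$ is regular. This set is determined by $V_1$. By Step 3 and the cost bound, it has at most $2^{(H-\eta/2)N}$ elements. Consequently
$$\mathbb P(Y\in A_Z)\le o(1)+\mathbb P(Y\in A^*)\le o(1)+2^{-\eta N/4}.\qquad□$$

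### A.3 Proof of Theorem 3.3

We first recall a table lookup, which is the reduction of [17] with one-time pads.

**Lemma A.2.** *Let $P_1$ hold $r$ integer tables $T_j$ indexed by $\{0,1\}^\ell$, and let $P_2$ hold indices $c_j$ and an integer $g$. Suppose that $G=g+\sum_jT_j[c_j]$ always has magnitude at most a public integer $K$. Let $P_j$ also hold an integer $n_j$.*

*With $r\ell$ OTs to $P_2$, of length $O(2^\ell\log(K+1))$, both parties obtain an estimate of $G$ with error at most $3|n_1+n_2|$. Each view can be simulated perfectly from the party's own data and $G+n_1+n_2$.*

**Proof.** Work modulo $4K+1$. For each table $T$ with index $c$, $P_1$ draws a uniform mask $a$ and uniform arrays $U_{t,0},U_{t,1}$ for $t\in[\ell]$. Party $P_2$ obtains $U_{t,c(t)}$ by OT, where $c(t)$ is bit $t$ of $c$. Then $P_1$ sends $T[u]+a+\sum_tU_{t,u(t)}[u]$ for every $u$.

Every entry with $u\ne c$ has its own unknown pad, so $P_2$ learns only the uniform value $T[c]+a$. The parties now hold additive shares of $G$. They add $n_1$ and $n_2$ to their shares, exchange them, and output the representative of the sum in $[-2K,2K]$. The share that a party receives is determined by this sum and its own share.

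The error is $|n_1+n_2|$ if that is at most $K$, and it is at most $3K$ otherwise. □

We take $n_1,n_2$ to be independent two-sided geometric variables. If $G$ has sensitivity $\Delta$, noise of variance $O(\Delta^2/\varepsilon_2^2)$ makes this step $(\varepsilon_2,0)$-SDP against either party.

**Proof of Theorem 3.3.** Identify the classes with $\mathbb Z_k$ and write $f(a,b)=f_0(a,[b])+f_1(b)$. Choose $0<\varepsilon_1<\varepsilon$ and $\zeta>0$ with $H_k(\varepsilon_1)+\zeta\varepsilon\log e<\mu$. Let $Q$ attain $H_k(\varepsilon_1)$. Call its less likely letters *light*, and let $\lambda$ be their total probability.

Party $P_2$ draws $J\sim Q^N$ and publishes $\tilde y_i=[y_i]+J_i$. This is $(\varepsilon_1,0)$-SDP. It cuts $J$ into blocks of length $b=\lceil2\ln N/\zeta^2\rceil$, padding the last with zeros. In each block it keeps the first $\lfloor(\lambda+\zeta)b\rfloor$ light letters and replaces later light letters by 0. Call the result $J'$.

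Changing one letter of $J$ changes at most two letters of $J'$. By Hoeffding's inequality, $\mathbb P(J'\ne J)\le N^{-3}$.

Every possible block of $J'$ has $Q^b$-probability at least
$$Q(0)^be^{-\varepsilon_1(\lambda+\zeta)b}=2^{-b(H(Q)+\zeta\varepsilon_1\log e)}.$$
These blocks can hence be indexed with $\ell=\lceil b(H(Q)+\zeta\varepsilon_1\log e)\rceil$ bits. Apply Lemma A.2, with one table per block, to
$$G=\sum_if_0(x_i,\tilde y_i-J'_i)+\sum_if_1(y_i).$$
This uses $\lceil N/b\rceil\ell\le\mu N$ OTs of polynomial length.

For fixed $\tilde y$, the value $G$ is a function of $(x,y)$ of constant sensitivity. Taking $\varepsilon_2=\varepsilon-\varepsilon_1$, adaptive composition gives $(\varepsilon,0)$-SDP. Finally, $G=F(x,y)$ unless $J'\ne J$, and always $|G-F|=O(N)$. The MSE is therefore $O(1)$. □

### A.4 Proof of Theorem 4.1

**Proof overview.** We expose $Y$ from left to right and $X$ from right to left. This bounds the error below by a sum of products of conditional variances. Privacy controls the factor for $X$, and privacy together with the cost controls the factor for $Y$.

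**Proof.** Let $\Sigma=\operatorname{Cov}(X\mid Z)$. By (F1), the MSE is at least
$$\mathbb E\operatorname{Var}(\langle X,Y\rangle\mid V_2)=\mathbb E[Y^{\mathsf T}\Sigma Y].$$
Put $M_i=\mathbb E[Y\mid Z,Y_{\le i}]-\mathbb E[Y\mid Z,Y_{<i}]$. These are martingale differences, and $\Sigma$ is a positive semidefinite function of $Z$. Hence
$$\mathbb E[Y^{\mathsf T}\Sigma Y]\ge\sum_i\mathbb E[M_i^{\mathsf T}\Sigma M_i].$$

Define the following functions of $Z$, with values in $[0,1]$:
$$a_i=\mathbb E[\operatorname{Var}(X_i\mid Z,X_{>i})\mid Z],\qquad b_i=\mathbb E[\operatorname{Var}(Y_i\mid Z,Y_{<i})\mid Z].$$
If a vector $w$ vanishes before coordinate $i$, conditioning on $X_{>i}$ gives
$$w^{\mathsf T}\Sigma w=\operatorname{Var}(\langle w,X\rangle\mid Z)\ge w_i^2a_i.$$
The vector $M_i$ vanishes before coordinate $i$, and its coordinate $i$ is $Y_i-\mathbb E[Y_i\mid Z,Y_{<i}]$. Using (F2) and Lemma A.1(b) with weight $b_i$, we obtain
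$$\mathrm{MSE}\ge\sum_i\mathbb E[a_ib_i]\ge v\sum_i(\mathbb E\,b_i-\delta). \tag{3}$$

The function $\Phi$ is non-decreasing and convex. Indeed, with $u=(1-2r)^2=1-\Phi(h(r))$,
$$1-h(r)=\frac1{\ln2}\sum_{j\ge1}\frac{u^j}{2j(2j-1)}.$$
So entropy is an increasing concave function of variance. Its inverse is convex and stays convex when extended by zero. Jensen's inequality and the chain rule now give
$$\frac1N\sum_i\mathbb E\,b_i\ge\Phi\big(H(Y\mid Z)/N\big).$$

Since $Z$ is determined by $(V_1,R_2)$ and $H(R_2\mid V_1)\le m$,
$$H(Y\mid Z)\ge H(Y\mid V_1)-m\ge N(1-\delta)h(p)-m.$$
The last step uses the chain rule, (F2) and Lemma A.1(b). Inserting this in (3) proves the main bound.

For the special case, the argument of $\Phi$ is at least $h(p)/4$. The inequalities $t\log(1/t)\le h(t)\le t\log(e/t)$ and $p\le1/2$ give $h(p/32)\le h(p)/4$. Thus $\Phi(h(p)/4)\ge p/9$. As $v\ge2p$, the MSE is at least $2pN(p/9-p/18)=p^2N/9$. □

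### A.5 Proof of Theorem 4.2

**Lower bounds.** The uniform case is Theorem 4.1. For the worst case we shift the inner-product by public padding, similarly to [9], in order to make the bias of the estimate almost constant.

Suppose the worst-case MSE is $R^2$. We may assume $R=O(\sqrt N)$. Apply a common public random permutation and common public random signs to both inputs. This preserves privacy and cost, and the bias becomes a function $B(s)$ of the inner-product $s$ alone, with $|B|\le R$.

Let $t=\lceil N^{3/4}\rceil$ and $n=N-t$. Given uniform inputs of length $n$ with inner-product $S$, append $t$ public records with inner-product $2U-t$, where $U$ is uniform on $\{0,\dots,t\}$. Run the protocol and subtract $2U-t$.

The result $T$ satisfies $\mathbb E(T-S)^2\le R^2$. Its bias is $\bar B(s)=\mathbb E\,B(s+2U-t)$, and telescoping gives
$$|\bar B(s+2)-\bar B(s)|\le2R/(t+1).$$
Write $S$ as a sum of $n$ independent signs, and let $S'$ omit one of them. Then
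$$\mathbb E[S\bar B(S)]=\tfrac n2\,\mathbb E[\bar B(S'+1)-\bar B(S'-1)]=o(n).$$
It follows that $\mathbb E[TS]=n+o(n)$ and $\mathbb E\,T^2\le R^2+n+o(n)$.

Theorem 4.1 applies to every scalar multiple of $T$. For the best multiple it gives
$$n-\frac{(\mathbb E[TS])^2}{\mathbb E\,T^2}\ge(D-o(1))n.$$
Rearranging yields $R^2\ge(D/(1-D)-o(1))N$.

**Upper bounds.** By monotonicity in $\mu$ and continuity of $D$, it suffices to treat $\mu<h(p)$. First let $\mu>0$.

Choose $0<\varepsilon_1<\varepsilon$ and put $p'=1/(1+e^{\varepsilon_1})$. Choose $0<r<p'$ and $\zeta>0$ such that $I+2\zeta<\mu$, where $I=h(p')-h(r)$. With $\rho=1-2p'$ and $\sigma=1-2r$, these choices can make
$$D'=(1-\rho^2)(1-\sigma^2)$$
arbitrarily close to $D$. Both parties publish their inputs with flip probability $p'$, giving $\tilde x$ and $\tilde y$.

*Compressing the flips.* Cut $P_2$'s flip pattern into blocks of length $b$, completing the last with dummy flips. A block $J$ has the law of $C\oplus E$, where $C$ and $E$ have independent Bernoulli entries with parameters $(p'-r)/(1-2r)$ and $r$.

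Let $\ell(j,c)=\mathbb P(J=j\mid C=c)/\mathbb P(J=j)$ and $\Lambda=2^{b(I+\zeta)}$. The variable $\log\ell(J,C)$ is a sum of $b$ independent bounded terms of mean $I$. By Hoeffding's inequality, a suitable $b=\Theta(\log N)$ gives both $\mathbb P(\ell(J,C)>\Lambda)\le N^{-4}$ and $2^{\zeta b}\ge N$.

For each block, $P_1$ publishes $\lceil2^{\zeta b}\Lambda\rceil$ independent samples of $C$. Party $P_2$ accepts a sample $c$ with probability $\ell(J,c)/\Lambda$ if this is at most 1, and rejects it otherwise. It secretly selects the first accepted sample, or the first sample if none is accepted.

Let $a(J)=\mathbb P(\ell(J,C)\le\Lambda\mid J)$. Given $J$, an accepted sample has the law of $C$ conditioned on $J$ and on $\ell\le\Lambda$. No sample is accepted with probability at most $e^{-a(J)N}$. The selected pair is therefore within statistical distance
$$\mathbb E[1-a(J)]+\mathbb P(a(J)<\tfrac12)+e^{-N/2}=O(N^{-4})$$
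of $(J,C)$.

Let $\hat y$ be $\tilde y$ flipped according to the selected samples. Up to statistical distance $O(N^{-3})$, we have $\tilde x_i=x_i\xi_i$ and $\hat y_i=y_i\chi_i$, for independent signs $\xi_i,\chi_i$ with means $\rho$ and $\sigma$.

*The estimate.* Consider
$$T=\rho\langle\tilde x,y\rangle+\sigma\langle x,\hat y\rangle-\rho\sigma\langle\tilde x,\hat y\rangle.$$
Party $P_2$ releases the first and third inner-products with geometric noise. The second is released by Lemma A.2, using at most $\mu N$ OTs. Each release gets budget $(\varepsilon-\varepsilon_1)/3$.

Fix the published samples, the dummy flips and the selection coins, all of which are independent of the data and of its flips. Given $\tilde x$ and $\tilde y$, the three values have sensitivity at most $2b$. Adaptive composition gives $(\varepsilon,0)$-SDP.

For $\mu=0$, use the same estimate with $r=p'$ and $\hat y=\tilde y$. Then $P_1$ can release the second inner-product alone, and no OT is needed.

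*The error.* The added noise has second moment $O(\log^2N)$, and $|T|\le3N$. So the noise and the statistical distance change the MSEs below by $o(N)$.

Put $W_i=(1-\rho\xi_i)(1-\sigma\chi_i)$. These variables are independent, with $\mathbb E\,W_i=\mathbb E\,W_i^2=D'$, and
$$T=\sum_ix_iy_i(1-W_i).$$
On uniform inputs, $T$ has MSE $D'N$. On every fixed input, $T/(1-D')$ is unbiased with variance $ND'/(1-D')$. Letting $D'\to D$ completes the proof. □

### A.6 Proof of Lemma 5.2

**Proof.** (a) The sets of tokens that can be assigned to distinct cells form a transversal matroid. The scan keeps a token exactly when it is outside the span of all earlier tokens, and it produces a basis.

After three tokens are added, an old token that was rejected is still rejected. The basis does not shrink, so at most three old tokens are lost. Thus at most three old records leave $\mathsf{Place}(E)$, and only the new record can enter.

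(b) The number of unplaced records is at most the number of rejected tokens. By the deficiency form of Hall's theorem, the latter equals
$$\max_{S\subseteq E}\big(3|S|-|\mathcal N(S)|\big),$$
where $\mathcal N(S)$ is the union of the squares of $S$. Its square is at most the sum of $9|S|^2$ over all $S\subseteq E$ with $|\mathcal N(S)|<3|S|$.

For such a set of size $s$, at least $s+1$ of its $4s$ hash values hit an earlier cell. Given the previous values, each does so with probability at most $s/M$. The expected number of such sets of size $s$ is therefore at most
$$\binom Ns p_1^s\,16^s\Big(\frac sM\Big)^{s+1}\le\Big(\frac{16e\,p_1N}M\Big)^s\frac sM\le2^{-s}\frac sM.$$
The claim follows from $9\sum_{s\ge1}s^32^{-s}=234$. □

### A.7 Proof of Theorem 5.3 and Corollary 5.4

**Validation without multiplications.** The statement in Step 3 of Figure 2 is a public polynomial-size circuit on stored bits that the prover knows. We check it by standard cut-and-choose on triples [2].

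For every AND gate with inputs $a,b$, the prover inputs the output $c$ and $\kappa$ random triples $(r,s,t)$ with $t=rs$. The ABB evaluates the affine gates. The verifier then chooses one of two tests at random for each triple:

- Open $r,s,t$ and check that $t=rs$.
- Open $a'=a+r$ and $b'=b+s$. Then open $c+t+a'b+b'a+a'b'$ and check that it is zero.

Finally the output wire is opened and must be 1.

All these operations are affine in the stored bits. If $t=rs$, the last value in the second test equals $c+ab$. Each triple of an incorrect gate therefore fails at least one test, and a false statement passes with probability at most $2^{-\kappa}$. For an honest prover, the opened values have a distribution independent of the witness, whatever the challenges are.

**Noise.** The variable $\Gamma$ is the difference of two one-sided geometric variables. As in [7, 16], generate each from $O(\kappa)$ Bernoulli trials of $O(\kappa)$-bit precision. This takes $O(\kappa^2)$ multiplications and gives noise of magnitude $O(\kappa)$ within statistical distance $2^{-\kappa}$ of $\Gamma$.

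**Simulation.** For valid tables, a record of $A\cap B$ produces exactly one match, and there are no other matches. By (1), Step 4 returns $\langle\hat x,\hat y\rangle$ plus the noise.

The simulator plays $\mathcal F_{ABB}$. It opens the hash functions supplied by $\mathcal F_{IP}$, which have the right distribution because an honest party's coins are uniform. It forwards the leaked vector of each honest party and samples the openings of honest proofs without a witness.

It sees all inputs of a corrupted party and verifies that party's proof as an honest verifier would. If the proof passes and the inputs are valid, it flips the party's published vector on the submitted set and sends the result to $\mathcal F_{IP}$. It opens the answer and forwards any abort.

The real noise coins are uniform and hidden. The two worlds therefore differ only through an accepted false statement or the noise approximation. The statistical error is $O(2^{-\kappa})$. Placement reduces to bipartite matching and $p_1$ is dyadic, so both the protocol and the simulator run in strict polynomial time.

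**Privacy of $\mathcal F_{IP}$.** Fix the hash functions. The leaked vector of an honest party is $(\varepsilon-\frac12,0)$-SDP. Given this vector, changing one record adds or removes one flip. By Lemma 5.2(a), this changes $\langle\hat x,\hat y\rangle$ by at most 8, for every vector of the other party. Adding $\Gamma$ is then $(\frac12,0)$-SDP, and adaptive composition gives $(\varepsilon,0)$-SDP.

**Accuracy.** Each unplaced flip changes the inner-product by at most 2. By Lemma 5.2(b), the resulting error has second moment $O(1/M)$. The noise has second moment $O(1+\kappa^22^{-\kappa})=O(1)$.

**Multiplications.** If $n_c$ records hash to cell $c$, its comparison takes $O(\log(n_c+2))$ multiplications. As $\sum_cn_c=4N$, concavity bounds the total by $O(M\log(2+N/M))$. Since $M=O(pN+1)$, this is $O(Nh(p)+\log N)$.

Counting the positive and negative matches takes $O(M)$ multiplications. The noise and the final additions take $O(\kappa^2+\log N)$. This proves Theorem 5.3. □

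**Proof of Corollary 5.4.** In the stated range, $p^2N\to\infty$ and $h(p)=\Theta(\varepsilon e^{-\varepsilon})$.

For the upper bound, take $\kappa=2\lceil\log N\rceil$ in Theorem 5.3. For large $N$, the real views are $(\varepsilon,1/N)$-SDP even under active corruptions, and $\kappa^2+\log N=o(Nh(p))$.

For the lower bound, $1/N\le p/18$ for large $N$. Theorem 4.1 then shows that constant MSE requires cost above $Nh(p)/2$. By Lemma 2.2, this means more than $Nh(p)/4$ binary multiplications, already for passive corruptions. □
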